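# A Pathwise Proof and a Correction of the Hamiltonian Scaling Limit of the Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouncy Particle Sampler moves along straight lines, with random reflections and refreshments of its velocity. A theorem of Deligiannidis, Paulin, Bouchard-Côté and Doucet states that, for strongly log-concave targets of growing dimension, its first position and velocity converge to Randomized Hamiltonian Monte Carlo for the marginal potential. We show that this statement is false for a correlated Gaussian target, and give a short proof of it in every case where it is true. Under the original assumptions, convergence holds if and only if the force on the first coordinate is asymptotically a function of that coordinate. The proof consists of one pathwise identity, moment bounds under the target, and Grönwall's inequality. It also gives a rate, allows independent refreshment, and covers non-convex product targets.

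**Keywords:** Bouncy particle sampler; Randomized Hamiltonian Monte Carlo; Scaling limit; Corrector; Coupling.

## 1 Introduction

Markov chain Monte Carlo methods approximate expectations under a density that is known up to a constant. Some of them use piecewise deterministic Markov processes. The Bouncy Particle Sampler (BPS) [15, 7] follows straight lines and senses the target only through reflections of its velocity. Randomized Hamiltonian Monte Carlo (RHMC) [6] follows Newton's equations between refreshments.

Since the work of Roberts, Gelman and Gilks [16], samplers have often been compared through their high-dimensional limits. Bierkens, Kamatani and Roberts [4] found diffusion limits for BPS on standard Gaussian targets. Deligiannidis, Paulin, Bouchard-Côté and Doucet [10] discovered a different limit when the velocity is Gaussian and the refreshment rate is fixed. Their Theorem 1 asserts that, for strongly convex potentials with bounded Hessian, the first position and velocity converge to RHMC for the first marginal of the target. Their argument establishes a Feller property and a core for RHMC, and then checks a criterion of Ethier and Kurtz [12]. This involves nine second-order generator terms, concentration inequalities, and negative moments of the gradient.

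**That theorem is false in the generality stated.** Example 1 below satisfies all its hypotheses and violates its conclusion, and Remark 1 locates the gap in the proof. We therefore keep the hypotheses of [10] and prove the conclusion under one further condition, which we show to be necessary. No valid case of the original statement is lost. In particular, the condition holds whenever the first coordinate is independent of the others.

Our proof compares trajectories directly. Subtracting a small explicit function from the velocity almost cancels its jumps at bounces, and the derivative of that function along straight lines is almost the gradient of the potential. The bounces therefore add up to the Hamiltonian force, and Grönwall's inequality finishes the argument. None of the machinery listed above is needed. Beyond the construction and stationarity of BPS, the only substantial result we quote is the Poincaré inequality for strongly log-concave measures.

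Several ideas come from earlier work. The limit itself, and the role of the identity $2\mathbb E[\xi_+^2]=1$ for a standard Gaussian $\xi$, are due to [10]. That paper also uses shared refreshments, to couple two copies of RHMC. The fast motion of the inner product of gradient and velocity was analysed for Gaussian targets in [4]. Bounces are averaged into an effective force, in other regimes, in [5] and in [1], where the velocity is split into slow and fast parts. Hamiltonian limits of other velocity jump processes appear in [14]. Subtracting a corrector is the classical perturbed test function method [13]. See [3] for a recent survey. We know of no other proof of the limit in [10], and of no earlier correction. The convergence rates for RHMC in the second part of [10] do not depend on the scaling limit and are not considered here.

Section 2 states the results. Sections 3 and 4 prove them, using moment bounds established in the Appendix.

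## 2 Main results

### 2.1 Notation

We write $(u,v)$ and $|v|$ for the Euclidean inner product and norm, and $a_+=\max\{a,0\}$. Given a potential $U_n\in C^2(\mathbb R^n)$, let
$$\pi_n(x,v)\propto \exp\{-U_n(x)-|v|^2/2\},\qquad (x,v)\in\mathbb R^n\times\mathbb R^n .$$
For functions of $(x,v)$, expectations and the norms $\|\cdot\|_p$ refer to $\pi_n$. We abbreviate
$$g=\nabla U_n(x),\qquad H=\nabla^2U_n(x),\qquad \kappa=\mathbb E|g|^2 .$$
Weak convergence of processes refers to the Skorokhod topology on $[0,\infty)$. The notation $Y_n=O_{\mathbb P}(a_n)$ means that $(Y_n/a_n)$ is tight.

### 2.2 The Bouncy Particle Sampler

Fix $\lambda_{\rm ref}>0$ and $0\le\alpha<1$. The BPS process $Z_n(t)=(X(t),V(t))$ satisfies $\dot X=V$ and $\dot V=0$ between events of two kinds.

* *Bounces* occur at rate $(g,v)_+$ and replace $v$ by $v-2(g,v)g/|g|^2$.
* *Refreshments* occur at the times of a Poisson process of rate $\lambda_{\rm ref}$ and replace $v$ by $\alpha v+\sqrt{1-\alpha^2}\,\xi$, with a new $\xi\sim N(0,I_n)$ each time.

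The initial state, the Poisson process and the vectors $\xi$ are independent. The speed changes only at refreshments, so a bounded time interval contains finitely many events. The law $\pi_n$ is invariant [7, 11, 17], and we always take $Z_n(0)\sim\pi_n$. We write $Z_n^{(1)}=(X_1,V_1)$.

Let $\mathcal B_t$ and $\mathcal R_t$ be the sets of bounce and refreshment times in $(0,t]$. For measurable $F\ge0$, the compensation formula for the jump rates [9, Section 26] and stationarity give
$$
\begin{aligned}
\mathbb E\sum_{s\in\mathcal B_T}F(Z_n(s-))&=T\,\|(g,v)_+F\|_1,\\
\mathbb E\sum_{s\in\mathcal R_T}F(Z_n(s-))=\mathbb E\sum_{s\in\mathcal R_T}F(Z_n(s))&=\lambda_{\rm ref}T\,\|F\|_1 .
\end{aligned}\tag{2.1}
$$
The second line also uses that a refreshment preserves $\pi_n$.

### 2.3 Randomized Hamiltonian Monte Carlo

Let $W\in C^2(\mathbb R^d)$ be bounded below, with $e^{-W}$ integrable. RHMC with potential $W$ follows $\dot x=v$, $\dot v=-\nabla W(x)$. It is refreshed in the same way as BPS and has no bounces. Conservation of energy bounds the speed between refreshments, so the process is defined for all times. We start it from the density proportional to $\exp\{-W(x)-|v|^2/2\}$.

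### 2.4 RHMC as scaling limit of BPS

The following are the assumptions of [10].

**Assumption 1.** There are constants $0<m\le M<\infty$ such that $mI\preceq\nabla^2U_n(x)\preceq MI$ for all $n$ and $x$. Moreover $U_n(0)=0$ and $\nabla U_n(0)=0$.

**Assumption 2.** Under $\pi_n$, the coordinate $x_1$ has a density $e^{-W}$ that does not depend on $n$. The function $W:\mathbb R\to[0,\infty)$ is smooth, tends to infinity at infinity, and satisfies $\int(|W''|+|W'|^2)e^{-W}<\infty$.

The discrepancy between the actual force on the first coordinate and the marginal force is
$$\delta_n:=\mathbb E\,\big|\partial_1U_n(x)-W'(x_1)\big| .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0\le\alpha<1$, $\lambda_{\rm ref}>0$ and $Z_n(0)\sim\pi_n$.*

*(i) If $\delta_n\to0$, then $Z_n^{(1)}$ converges weakly to RHMC with potential $W$. Moreover, $Z_n$ can be coupled with a copy $\bar Z_n$ of that process so that, for every $T>0$,*
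$$\sup_{t\le T}|Z_n^{(1)}(t)-\bar Z_n(t)|=O_{\mathbb P}(n^{-1/4}+\delta_n).$$

*(ii) Conversely, if $Z_n^{(1)}$ converges to RHMC with potential $W$, weakly or just in finite-dimensional distributions, then $\delta_n\to0$.*

**Example 1 (the condition is not automatic).** For $n\ge2$ and $c=2\pi$, let
$$U_n(x)=\frac c2\Big(x_1^2+(x_2-x_1)^2+\sum_{i=3}^nx_i^2\Big).$$
The value of $c$ only serves to make $e^{-U_n}$ a probability density. The eigenvalues of the Hessian belong to $\{c,\ c(3\pm\sqrt5)/2\}$, so Assumption 1 holds. The variables $x_1,\ x_2-x_1,\ x_3,\dots,x_n$ are independent $N(0,1/c)$, so Assumption 2 holds with $W(x)=cx^2/2$. However,
$$\partial_1U_n(x)-W'(x_1)=c(x_1-x_2)\sim N(0,c),$$
and hence $\delta_n=2$ for all $n$. By Theorem 1(ii), the conclusion of [10, Theorem 1] fails.

**Remark 1 (the gap in the earlier proof).** Section 3.2.2 of [10] checks convergence of a conditional generator at time $0$, and appeals to stationarity for later times. But the conditioning at time $t$ is on the whole path of $Z_n^{(1)}$ over $[0,t]$. This process is not Markov, so stationarity does not justify the reduction. At time $0$ the conditioning averages $\partial_1U_n$ into $W'(x_1)$, whereas at later times the observed path carries information about the actual force.

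**Remark 2 (when the condition holds).** If $x_1$ is independent of the other coordinates, then $\delta_n=0$, whatever the dependence among those coordinates. In general, differentiating the marginal density gives $W'(x_1)=\mathbb E[\partial_1U_n\mid x_1]$. The Poincaré inequality (A.4), applied conditionally on $x_1$, then yields
$$\delta_n^2\le \frac1m\,\mathbb E\sum_{j\ge2}(\partial_1\partial_jU_n)^2 .$$
For instance, mixed derivatives $\partial_1\partial_jU_n$ that are uniformly $O(1/n)$ give $\delta_n=O(n^{-1/2})$.

**Remark 3 (several coordinates).** We prove part (i) for the first $d$ coordinates, for any fixed $d$. Then $W$ is their marginal potential, assumed independent of $n$ and as in Section 2.3, and $\delta_n$ compares the first $d$ components of $\nabla U_n$ with $\nabla W$. In Example 1 this discrepancy vanishes for $d=2$. The true limit of $Z_n^{(1)}$ there is thus one component of a two-dimensional RHMC, and its force is $-c(2x_1-x_2)$ instead of $-cx_1$.

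The same proof gives two further results. The first needs no convexity. It contains the theorem for product targets stated in an earlier version of [10].

**Proposition 2.** *Let $U_n(x)=\sum_{i=1}^nW(x_i)$, where $W\in C^2(\mathbb R)$ is bounded below and $e^{-W}$ is a probability density. Suppose that $\int(|W'|^4+|W''|^4)e^{-W}<\infty$. Then the conclusions of Theorem 1(i) hold with $\delta_n=0$. The moment condition is satisfied if $W''$ is bounded and $\int|W'|^2e^{-W}<\infty$.*

The second shows that, for all targets satisfying Assumption 1, BPS follows the $n$-dimensional RHMC on average over the coordinates.

**Proposition 3.** *Under Assumption 1 alone, $Z_n$ can be coupled with an RHMC process $\bar Z_n$ with potential $U_n$ so that, for every $T>0$,*
$$\frac1n\sup_{t\le T}|Z_n(t)-\bar Z_n(t)|^2=O_{\mathbb P}(n^{-1/2}).$$

**Sketch of Proof.** Ignore refreshments and put $S=(g,v)$. Between bounces $S$ grows at rate $(v,Hv)\approx\kappa$, and a bounce lowers it by $2S$. Now $S$ stays of order $\sqrt n$, while $\kappa$ is of order $n$. The losses must therefore balance the growth: over a short time $t$, the values of $2S$ at bounces sum to about $\kappa t$. Each bounce changes $v_1$ by $-2Sg_1/|g|^2$, and $|g|^2\approx\kappa$. The total change of $v_1$ is thus about $-g_1t$. Identity (3.3) below is the exact form of this balance.

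## 3 Proof of Weak Convergence Result - Theorem 1

Fix $T>0$ and $1\le d\le n$, and let $P:\mathbb R^n\to\mathbb R^d$ select the first $d$ coordinates. Theorem 1 itself needs only $d=1$. The symbol $\lesssim$ hides constants that depend only on $T$ and $\lambda_{\rm ref}$. Put
$$\rho=M/m,\qquad \varepsilon_n=\rho\big[(1+\sqrt M)\,n^{-1/2}+M^{1/4}n^{-1/4}\big]=O(n^{-1/4}).$$

### 3.1 The bounces add up to the Hamiltonian force

Define
$$e(t):=\sum_{s\in\mathcal B_t}P\big(V(s)-V(s-)\big)+\int_0^tPg(X(s))\,ds .\tag{3.1}$$

**Proposition 4.** *Under Assumption 1, $\ \mathbb E\sup_{t\le T}|e(t)|\lesssim\sqrt d\,\varepsilon_n$.*

*Proof.* We introduce a corrector $h$, together with its derivative $\dot h=\frac{d}{dt}h(x+tv,v)|_{t=0}$ along straight lines:
$$h=\frac{(g,v)}{\kappa}\,Pg,\qquad \dot h=\frac{(v,Hv)}{\kappa}\,Pg+\frac{(g,v)}{\kappa}\,PHv .$$
A bounce reverses the sign of $(g,v)$, so it sends $h$ to $-h$. The jump of $Pv-h$ at a bounce is therefore
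$$r=-\frac{2(g,v)}{|g|^2}Pg+2h=\frac{2(g,v)}{|g|^2}\Big(\frac{|g|^2}{\kappa}-1\Big)Pg .\tag{3.2}$$
We set $r=0$ where $g=0$, as no bounce occurs there. Writing the increment of $h(Z_n)$ as the integral of $\dot h$ plus the sum of its jumps, we obtain
$$
\begin{aligned}
e(t)={}&h(Z_n(t))-h(Z_n(0))+\int_0^t(Pg-\dot h)(Z_n(s))\,ds\\
&+\sum_{s\in\mathcal B_t}r(Z_n(s-))-\sum_{s\in\mathcal R_t}\big[h(Z_n(s))-h(Z_n(s-))\big].
\end{aligned}\tag{3.3}
$$
By stationarity and (2.1),
$$\mathbb E\sup_{t\le T}|e(t)|\le2\,\mathbb E\sup_{t\le T}|h(Z_n(t))|+T\|\dot h-Pg\|_1+T\|(g,v)_+r\|_1+2\lambda_{\rm ref}T\|h\|_1 .\tag{3.4}$$

Hölder's inequality and Lemma A.1 give
$$\|h\|_2\lesssim\rho\sqrt{d/n},\qquad\|\dot h\|_2\lesssim\rho\sqrt{Md},\qquad\|\dot h-Pg\|_1\lesssim\rho\sqrt{Md/n}.$$
Given $x$, the variable $(g,v)$ is $N(0,|g|^2)$, so $\mathbb E[2(g,v)_+^2\mid x]=|g|^2$. By (3.2) and Lemma A.1,
$$\|(g,v)_+r\|_1\le\big\||g|^2/\kappa-1\big\|_2\,\|Pg\|_2\lesssim\rho\sqrt{Md/n}.$$

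It remains to bound the supremum of $|h|$. Bounces leave $|h|^2$ unchanged. Integrating its derivative from the last refreshment, or from time $0$ if there has been none, gives
$$\sup_{t\le T}|h(Z_n(t))|^2\le|h(Z_n(0))|^2+\sum_{s\in\mathcal R_T}|h(Z_n(s))|^2+2\int_0^T\big(|h||\dot h|\big)(Z_n(s))\,ds .$$
The expectation of the right-hand side is at most
$$(1+\lambda_{\rm ref}T)\|h\|_2^2+2T\|h\|_2\|\dot h\|_2\lesssim\rho^2d\,\big(n^{-1}+\sqrt{M/n}\big).$$
Thus each term on the right of (3.4) is $\lesssim\sqrt d\,\varepsilon_n$. ∎

### 3.2 Proof of Theorem 1(i)

Let $d$ be fixed, let $W$ be the marginal potential of $Px$, and let $\delta_n=\|Pg-\nabla W(Px)\|_1$. Construct RHMC $\bar Z_n=(\bar X,\bar V)$ with potential $W$ from the initial state $(PX(0),PV(0))$, the refreshment times of BPS, and the projections $P\xi$ of its refreshment vectors. The joint law of $\bar Z_n$ and the refreshment times does not depend on $n$.

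Put $\tilde X=PX-\bar X$ and $\tilde V=PV-\bar V$. The Gaussian vectors cancel at refreshments. Hence $\tilde X(t)=\int_0^t\tilde V(s)\,ds$ and, by (3.1),
$$\tilde V(t)=e(t)-\int_0^t\big[Pg(X(s))-\nabla W(\bar X(s))\big]ds-(1-\alpha)\sum_{s\in\mathcal R_t}\tilde V(s-).\tag{3.5}$$
Define
$$\eta=\sup_{t\le T}|e(t)|+\int_0^T\big|Pg(X(s))-\nabla W(PX(s))\big|\,ds .$$
Proposition 4 and stationarity give
$$\mathbb E\eta\lesssim\sqrt d\,\varepsilon_n+\delta_n.\tag{3.6}$$

Let $L-1$ be the Lipschitz constant of $\nabla W$ on the ball of radius $1+\sup_{t\le T}|\bar X(t)|$ about the origin. Let $\sigma=T\wedge\inf\{t:|\tilde X(t)|\ge1\}$ and $D=|\tilde X|+|\tilde V|$. For $t\le\sigma$, equation (3.5) implies
$$D(t)\le y(t):=\eta+L\int_0^tD(s)\,ds+\sum_{s\in\mathcal R_t}D(s-).$$
On $[0,\sigma]$ we have $y'\le Ly$ almost everywhere, and $y$ at most doubles at each refreshment. Therefore
$$\sup_{t\le\sigma}D(t)\le K\eta,\qquad K:=e^{LT}\,2^{\#\mathcal R_T}.\tag{3.7}$$
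If $K\eta<1$, then $|\tilde X(\sigma)|<1$, and continuity of $\tilde X$ forces $\sigma=T$.

The variable $K$ is finite and its law does not depend on $n$. By (3.6) and Markov's inequality, $K\eta=O_{\mathbb P}(\varepsilon_n+\delta_n)$. Since $\varepsilon_n+\delta_n\to0$, we get $\mathbb P(\sigma=T)\to1$ and
$$\sup_{t\le T}D(t)=O_{\mathbb P}(\varepsilon_n+\delta_n).$$
This holds for every $T$, so the Skorokhod distance between $(PX,PV)$ and $\bar Z_n$ tends to zero in probability. The law of $\bar Z_n$ is fixed, and weak convergence follows. ∎

**Remark 4.** The proof allows $m$ and $M$ to depend on $n$, with rate $\varepsilon_n+\delta_n$, provided $\varepsilon_n\to0$. It suffices that $M/m=o(n^{1/4})$ and $M^3/m^2=o(n^{1/2})$. These are two of the five growth conditions listed in [10].

### 3.3 Proof of Theorem 1(ii)

Take $d=1$. For $t>0$ and a path $z=(x,v)$ in $\mathbb R^2$, let
$$\Phi_t(z)=1\wedge\Big|\frac{v(t)-v(0)}t+W'(x(0))\Big| .$$
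This is a bounded continuous function of $(z(0),z(t))$. Let $\bar Z$ be RHMC with potential $W$. It almost surely has no jump at a given time, so either mode of convergence in (ii) gives $\mathbb E\Phi_t(Z_n^{(1)})\to\mathbb E\Phi_t(\bar Z)$. Also $\mathbb E\Phi_t(\bar Z)\to0$ as $t\downarrow0$, because $\dot v=-W'(x)$ until the first refreshment.

Put $Y_n=g_1(X(0))-W'(X_1(0))$. Outside an event of probability at most $\lambda_{\rm ref}t$, there is no refreshment in $(0,t]$. In that case (3.1) reads
$$Y_n=-\Big[\frac{V_1(t)-V_1(0)}t+W'(X_1(0))\Big]+\frac{e(t)}t-\frac1t\int_0^t\big[g_1(X(s))-g_1(X(0))\big]ds .$$
By stationarity, $\mathbb E|g_1(X(s))-g_1(X(0))|\le s\|(Hv)_1\|_2\le Ms$. Consequently
$$\mathbb E[1\wedge|Y_n|]\le\mathbb E\Phi_t(Z_n^{(1)})+\frac{\mathbb E|e(t)|}t+(M+\lambda_{\rm ref})t .$$
Let $n\to\infty$, using Proposition 4, and then let $t\downarrow0$. This shows that $Y_n\to0$ in probability. By Lemma A.1 and Assumption 2, the sequence $(Y_n)$ is bounded in $L^2$. Hence $\delta_n=\mathbb E|Y_n|\to0$. ∎

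## 4 Proofs of Propositions 2 and 3

### 4.1 Proof of Proposition 2

Sections 3.1 and 3.2 use Assumption 1 only through the bounds (A.1) and (A.2). Of the marginal potential they require only that it be fixed, $C^2$ and bounded below. It is therefore enough to check (A.1) and (A.2) with
$$m=\mathbb E\,W'(x_1)^2>0,\qquad M=\max\{\|W'(x_1)\|_4^2,\ \|W''(x_1)\|_4\}.$$

The bounds (A.1) follow from $g_i=W'(x_i)$, $(Hv)_i=W''(x_i)v_i$, the triangle inequality, and the conditional normality of $(g,v)$.

The function $W'e^{-W}$ and its derivative are integrable, so the derivative integrates to zero. Thus $\mathbb EW''(x_1)=m$. It follows that $\kappa=mn$, and that both $|g|^2$ and $(v,Hv)$ are sums of $n$ i.i.d. terms with mean $m$ and second moment at most $3M^2$. This gives (A.2).

For the last assertion, let $f=(W')^3/(1+\epsilon (W')^2)$ with $\epsilon>0$. Then $fe^{-W}$ and its derivative are integrable, and so
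$$\mathbb E\frac{(W')^4}{1+\epsilon (W')^2}=\mathbb Ef'\le3\sup|W''|\ \mathbb E(W')^2 .$$
Letting $\epsilon\downarrow0$ shows that $\mathbb E(W')^4<\infty$. ∎

### 4.2 Proof of Proposition 3

Use the coupling of Section 3.2 with $d=n$ and $W=U_n$. Then $\delta_n=0$, and (3.6) gives $\mathbb E\eta=O(n^{1/4})$. Since $\nabla U_n$ is globally $M$-Lipschitz, (3.7) holds with $L=1+M$ and with $T$ in place of $\sigma$. Hence $\sup_{t\le T}D(t)=O_{\mathbb P}(n^{1/4})$. ∎

## Appendix A. Auxiliary results

**Lemma A.1.** *Under Assumption 1, with numerical implied constants,*
$$\|Pg\|_4\lesssim\sqrt{Md},\quad\|PHv\|_4\lesssim M\sqrt d,\quad\|(g,v)\|_4\lesssim\sqrt{Mn},\quad\|(v,Hv)\|_4\lesssim Mn,\tag{A.1}$$
$$\kappa\ge mn,\qquad\Big\|\frac{|g|^2}\kappa-1\Big\|_2+\Big\|\frac{(v,Hv)}\kappa-1\Big\|_2\lesssim\frac{\rho}{\sqrt n}.\tag{A.2}$$

*Proof.* Let $f\in C^1(\mathbb R^n)$ be such that $f$ and $\nabla f$ grow at most polynomially. The target has Gaussian tails, so integration by parts gives
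$$\mathbb E[g_if]=\mathbb E[\partial_if].\tag{A.3}$$
Since $H\succeq mI$, the Brascamp–Lieb inequality [8, Theorem 4.1] gives the Poincaré inequality
$$\operatorname{Var}f\le m^{-1}\,\mathbb E|\nabla f|^2.\tag{A.4}$$

*Proof of (A.1).* Taking $f=g_i$ and $f=g_i^3$ in (A.3), we find
$$\mathbb Eg_i^2=\mathbb EH_{ii}\in[m,M],\qquad\mathbb Eg_i^4=3\,\mathbb E[g_i^2H_{ii}]\le3M^2 .$$
In particular $mn\le\kappa\le Mn$. Given $x$, the variable $(Hv)_i$ is a centred Gaussian of variance at most $M^2$, and $(g,v)$ is a centred Gaussian of variance $|g|^2$. Also $|(v,Hv)|\le M\sum_i v_i^2$. The four bounds now follow from the triangle inequality, which for a random vector $Y$ gives $\|Y\|_4^2\le\sum_i\|Y_i\|_4^2$.

*Proof of (A.2).* Decompose
$$(v,Hv)-\kappa=\big[|g|^2-\kappa\big]+\big[(v,Hv)-\operatorname{tr}H\big]+\big[\operatorname{tr}H-|g|^2\big].$$
It suffices to show that each bracket has second moment $\lesssim\rho^2\kappa^2/n$. Note that $M^2n\le M^2\kappa/m\le\rho^2\kappa^2/n$.

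For the first bracket, (A.4) gives $\operatorname{Var}|g|^2\le4\,\mathbb E|Hg|^2/m\le4M^2\kappa/m$.

Given $x$, the second bracket is a centred Gaussian quadratic form. Its second moment is $2\,\mathbb E\operatorname{tr}(H^2)\le2M^2n$.

For the third we use the integrated Bochner identity (see [2]),
$$\mathbb E\big(|g|^2-\operatorname{tr}H\big)^2=\mathbb E(g,Hg)+\mathbb E\operatorname{tr}(H^2),\tag{A.5}$$
whose right-hand side is at most $2M^2n$. We include its proof because $U_n$ is only $C^2$.

Let $F$ be a smooth vector field with bounded first and second derivatives, and put $\nabla^*F=(g,F)-\operatorname{div}F$. By (A.3), $\mathbb E[f\,\nabla^*F]=\mathbb E(\nabla f,F)$, and the same holds with $\partial_iF$ in place of $F$. Since $\partial_i\nabla^*F=(HF)_i+\nabla^*(\partial_iF)$, we obtain
$$\mathbb E(\nabla^*F)^2=\sum_i\mathbb E[F_i\,\partial_i\nabla^*F]=\mathbb E(F,HF)+\sum_{i,j}\mathbb E[\partial_jF_i\,\partial_iF_j].$$
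Take for $F$ the convolution of $g$ with a smooth probability density supported in the ball of radius $\epsilon\le1$. Its first and second derivatives are bounded because $H$ is bounded. Moreover $|F|\le|g|+M$, and $\nabla F$ has operator norm at most $M$. As $\epsilon\downarrow0$ we have $F\to g$ and $\nabla F\to H$ pointwise, so dominated convergence gives (A.5). ∎
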